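# The cost of rotation invariance in two-sample location tests with independent heavy-tailed coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial signs are a standard remedy for heavy tails in high-dimensional location tests. The evidence for them comes mostly from models in which one random scale multiplies a whole observation. We ask what happens when each coordinate has its own scale. We take i.i.d. coordinates from a class of normal scale mixtures with tail index $\nu\in(0,2)$, including Student and stable laws. The two samples have comparable sizes, with total $n$, and differ by a dense shift $\mu\in\mathbb R^p$.

For all relative sizes of $n$ and $p$, we show that the detection boundary of tests based on Euclidean distances is, up to powers of $\log p$,
$$\|\mu\|^2\asymp\frac1n\min\Big\{p^{1/\nu},\ \frac{p}{\sqrt{\min(n,p)}}\Big\}.$$
It is attained by a test built from signs of inner products, which has finite-sample level and does not use $\nu$. The boundary for unrestricted tests is $\sqrt p/n$. The spatial-sign test of Karmakar, Chowdhury, Dutta and Genton, at levels up to 5%, is inconsistent against coordinatewise bounded shifts with $\|\mu\|^2=o(p^{2/\nu-1/2}/n)$. Finally, against a shift of fixed size per coordinate, a distance-based test can be consistent uniformly over the dimension if and only if $\nu>1$. This excludes Cauchy coordinates.

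## 1 Introduction

High-dimensional data often have heavy tails, and many location tests therefore replace a vector $x$ by its spatial sign $x/\|x\|$ (see Wang, Peng and Li, 2015; Feng, Zou and Wang, 2016; Chakraborty and Chaudhuri, 2017; and the survey by Feng, 2026). Karmakar et al. (2025) placed the mean-based and spatial-sign two-sample tests in one family, indexed by a vector-valued kernel, and required their conclusions to hold uniformly over the dimension. They showed that a bounded kernel gives uniform consistency when its mean stays away from zero. Their simulations use multivariate normal, $t$ and Cauchy data.

In those distributions a single random factor multiplies all coordinates, and division by the norm removes it. Heavy tails can instead act on each coordinate separately, as in cellwise contamination (Alqallaf et al., 2009). A few extreme coordinates then determine the spatial sign. Coordinatewise signs avoid this problem, but they use the coordinate axes.

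This leads to three questions. Does the uniform consistency of the spatial-sign test survive? Can another rotation-equivariant kernel do much better? What can be achieved by *any* test that treats all orthonormal coordinate systems alike?

We answer them for dense shifts and i.i.d. normal scale mixtures of infinite variance. A single inequality limits the signal of every radial kernel. Tests that use distances more freely can do much better, and we find their detection boundary up to logarithmic factors. The resulting cost of rotation invariance is a factor $\min\{p^{1/\nu-1/2},\sqrt{p/n}\}$ in squared signal when $n\le p$, again up to logarithms. It is at most a power of $\log p$ when $n\ge p$.

The closest earlier work is that of Chakraborty and Chaudhuri (2017). They compare spatial-rank and mean-based tests for mixing coordinates with fourth moments, possibly multiplied by a common random scale. Recent work allows arbitrary dependence, under moment conditions (Wang and Xu, 2022) or elliptical symmetry (Feng and Wang, 2026). Zhu and Shao (2021) study particular distance-based tests under moment conditions. Li et al. (2023) obtain minimax rates for change-point testing with independent heavy-tailed coordinates, without an invariance restriction. Lower bounds for all rotation-invariant procedures are familiar in classification (Ng, 2004). We know of no earlier detection boundary for invariant location tests with independent coordinates of infinite variance.

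Section 2 gives the model and three lemmas. Section 3 states the results on tests, Section 4 compares them, and Section 5 lists what remains open. The theorems are proved in the Appendix and the lemmas in the Supplementary Material.

## 2 Theoretical results for heavy-tailed coordinates

Let $W\in\mathbb R^p$ have coordinates $\sqrt{A_k}\,g_k$. The $g_k$ are standard normal, the $A_k$ are copies of a positive variable $A$, and all are independent. The law of $A$ is fixed.

We observe $n_1$ copies $X_i$ of $\mu_1+W$ and $n_2$ copies $Y_j$ of $\mu_2+W$, all independent. Write
$$n=n_1+n_2,\quad \mu=\mu_1-\mu_2,\quad m=\|\mu\|/\sqrt p,\quad L=\log(ep).$$
Consider the following conditions.

- **(C1)** $\min(n_1,n_2)\ge\tau n$ for a fixed $\tau>0$.
- **(C2)** For some $\nu\in(0,2)$ and $c_1,c_2>0$, we have $c_1t^{-\nu/2}\le P(A>t)\le c_2t^{-\nu/2}$ for $t\ge1$.
- **(C3)** $E\exp(A^{-\gamma})<\infty$ for some $\gamma>0$.
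- **(C4)** The shift is dense: $\|\mu\|_\infty\le Km$ for a fixed $K$.

Conditions (C2) and (C3) hold for Student's law with $\nu$ degrees of freedom and for the symmetric $\nu$-stable law. Both are Cauchy when $\nu=1$. The shift proportional to $(1,\dots,p)^\top$ used by Karmakar et al. satisfies (C4) with $K=\sqrt3$.

Unless stated otherwise, $n\to\infty$ while $p$ and $\mu$ follow arbitrary sequences, so the results are uniform over the dimension. Constants $c,C>0$ do not depend on $n$, $p$ or $\mu$. Put
$$Q(v)=\sum_kv_k^2A_k,\qquad \|v\|_\nu=\Big(\sum_k|v_k|^\nu\Big)^{1/\nu},\qquad b=(pL)^{1/\nu}.$$
The scale $b$ is the classical one for inner products of heavy-tailed vectors (Davis and Resnick, 1986). The next three lemmas assume (C2) and (C3).

**Lemma 1.**

(a) For $v\neq0$ and $t>0$, both $P(Q(v)>t^2)$ and $P(|v^\top W|>t)$ are at most $C\|v\|_\nu^\nu t^{-\nu}$. Also, $P(|v^\top W|\ge\|v\|_\nu)\ge c$ and $E[\|v\|^2/Q(v)]\le C$.

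(b) $\|W\|_\nu/b$ is bounded in probability, uniformly over $p$.

(c) The density $f$ of a coordinate is even and continuously differentiable, with $f'<0$ on $(0,\infty)$ and $|f'(x)|\le Cf(x)/(1+|x|)$.

**Lemma 2.** Let $p\ge5$. Given $A_1,\dots,A_p$, let $\xi$ have independent centered normal coordinates with variances at least $A_k/2$. For every $z\in\mathbb R^p$ and every orthogonal projection $\Pi$ of rank at most $p/100$,
$$E\|(I-\Pi)(z+\xi)\|^{-4}\le Cp^{-4/\nu}.$$

Distance bounds of this kind were used for heavy-tailed random matrices by Bordenave, Caputo and Chafaï (2011).

**Lemma 3.** Let $\kappa(x,y)=E[\operatorname{sgn}(x^\top W)\operatorname{sgn}(y^\top W)]$. For independent copies $W_1,W_2$ of $W$, we have $E\,\kappa(W_1,W_2)^2\le1/p$.

## 3 Two-sample location tests

We test $H_0:\mu=0$. The size of a test is its rejection probability at $\mu=0$, and a test is consistent if its power tends to one.

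For a kernel $h$ with values in $\mathbb R^p$, put $h_{ij}=h(X_i,Y_j)$ and $\delta_p=Eh_{11}$. Karmakar et al. use the statistic
$$T_{n,p}=\frac1{nn_1n_2}\sum_{i\ne i'}\sum_{j\ne j'}h_{ij}^\top h_{i'j'}.$$
Let $\Sigma_p=(n_2/n)\operatorname{Var}E[h_{11}|X_1]+(n_1/n)\operatorname{Var}E[h_{11}|Y_1]$. Their *untapered* estimator of $\Sigma_p$ replaces these two variances by the empirical covariance matrices of the row means and column means of $(h_{ij})$. Their *tapered* estimator shrinks its off-diagonal entries and keeps its diagonal. The cut-off is the upper $\alpha$-quantile of $M$ simulated copies of $\sum_r\hat\lambda_r(g_r^2-1)$, where the $\hat\lambda_r$ are the eigenvalues of the estimator.

A kernel that is translation invariant and orthogonally equivariant is *radial*, that is,
$$h(x,y)=w(\|x-y\|)(x-y).$$
The spatial sign has $w(r)=1/r$. We allow any measurable $w$, which may depend on $n$ and $p$.

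**Theorem 4.** Assume (C1)–(C3), let $p\ge5$, and let $h$ be radial with $E\|h_{11}\|^2<\infty$.

(a) We have $\|\delta_p\|^2\le C\,p^{-2/\nu}\|\mu\|^2\,E\|h_{11}\|^2$, where $C$ does not depend on $w$.

(b) Suppose that $\|\mu\|_\infty$ is bounded, $\alpha\le0.05$ and $M\to\infty$. Let $h$ be the spatial sign, or satisfy $0<E\|h_{11}\|^4\le C_0(\operatorname{tr}\Sigma_p)^2$ for a fixed $C_0$. Put $q=n\wedge p$ for the untapered cut-off and $q=p$ for the tapered one. If
$$\|\mu\|^2=o\big(p^{2/\nu}/(n\sqrt q)\big),$$
then the limit superior of the power is less than one.

**Remark.** For bounded kernels and bounded coordinate shifts, part (a) gives $\|\delta_p\|=O(p^{1/2-1/\nu})\to0$. So the condition $\inf_p\|\delta_p\|>0$ in the consistency theorem of Karmakar et al. fails, even if every coordinate is shifted by one.

We now leave the kernel family. Call a test *distance-based* if its rejection probability given the data depends only on the Euclidean distances between the $n$ labelled observations. These are exactly the tests invariant under translations and orthogonal maps. Define
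$$r_{n,p}=\frac1n\min\Big\{p^{1/\nu},\ \frac p{\sqrt{n\wedge p}}\Big\}.$$

**Theorem 5.** Assume (C1)–(C4). If $\|\mu\|^2=o(r_{n,p}/L^{1/\gamma})$, then the difference between the power and the size of every sequence of distance-based tests tends to zero. The factor $L^{1/\gamma}$ can be omitted if $A$ is bounded away from zero.

We next construct a matching test. Let $N=\lfloor\min(n_1,n_2)/3\rfloor$. For $1\le j,l\le N$, put
$$D_j=X_j-Y_j,\qquad v_l=X_{N+2l-1}-X_{N+2l}.$$
Define
$$U=\sum_{j<k}\operatorname{sgn}(D_j^\top D_k),\qquad V=\sum_{j\ne k}\sum_{l=1}^N\operatorname{sgn}(v_l^\top D_j)\operatorname{sgn}(v_l^\top D_k).$$
For each statistic, compute the upper-tail p-value over all sign changes $D_j\mapsto\pm D_j$. Reject if either p-value is at most $\alpha/2$. Inner products of differences are functions of distances, so this test is distance-based.

**Theorem 6.** Fix $\alpha\in(0,1)$.

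(a) The test has level at most $\alpha$ whenever the two samples come from a common distribution on $\mathbb R^p$, whatever that distribution is.

(b) Under (C1)–(C4), it is consistent if $\|\mu\|^2/(L^{2/\nu}r_{n,p})\to\infty$.

**Remark.** The two statistics correspond to the two terms of $r_{n,p}$. The statistic $U$ detects the offset $\|\mu\|^2$ in the inner products. The statistic $V$ uses the heavy tails themselves: each $v_l$ is dominated in Euclidean norm by a few coordinates, so it can stand in for an unknown axis. Recovery of axes from heavy-tailed data is studied by Anderson et al. (2015). Sign changes were used to calibrate the statistic of Chen and Qin (2010) by Wang and Xu (2022).

The logarithmic gap between Theorems 5 and 6 leaves uniform consistency undecided when $\nu\le1$. The next result settles it.

**Theorem 7.** Assume (C1)–(C3). Fix $m>0$, and for each $p$ let the shift satisfy (C4) and $\|\mu\|^2=pm^2$.

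(a) If $\nu>1$, the power of the test in Theorem 6 tends to one uniformly over $p$ as $n\to\infty$.

(b) If $\nu\le1$ and $n_1,n_2$ are fixed, the difference between the power and the size of every sequence of distance-based tests tends to zero as $p\to\infty$.

Hence, for $\alpha\in(0,1)$, a level-$\alpha$ distance-based test that is consistent uniformly over $p$ exists if and only if $\nu>1$.

For comparison we record the unrestricted boundary. It is the familiar Gaussian rate (Ingster and Suslina, 2003).

**Proposition 8.** Assume (C1)–(C4). If $n\|\mu\|^2/\sqrt p\to\infty$, the sign-change test based on $V$, with the $v_l$ replaced by the $p$ coordinate axes, is consistent. If $n\|\mu\|^2/\sqrt p\to0$ and $\mu_2=0$, the power of any test, averaged over the signs of the $\mu_k$, differs from its size by $o(1)$.

## 4 Comparison of performance

The table collects the bounds, under the conditions of the corresponding results. The comparison is theoretical, and we report no simulations.

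| Tests | Not consistent if $\lVert\mu\rVert^2$ is of smaller order than | A consistent test exists if it is of larger order than |
|---|---|---|
| Unrestricted | $\sqrt p/n$ | $\sqrt p/n$ |
| Distance-based | $r_{n,p}/L^{1/\gamma}$ | $L^{2/\nu}r_{n,p}$ |
| Radial kernel, tapered | $p^{2/\nu-1/2}/n$ | not studied |
| Radial kernel, untapered | $p^{2/\nu}/(n\sqrt{n\wedge p})$ | not studied |

For $1<\nu<2$, the distance-based boundary has three regimes. It equals $p^{1/\nu}/n$ for $n\le p^{2-2/\nu}$, then $p/n^{3/2}$ up to $n=p$, and $\sqrt p/n$ thereafter. For $\nu\le1$, only the last two occur.

As an example, take independent Cauchy coordinates, each shifted by one. The untapered spatial-sign test is inconsistent if $n=o(p^{2/3})$, and the tapered one if $n=o(p^{1/2})$. The test of Theorem 6 is consistent once $n/L^{4/3}\to\infty$. No distance-based test is consistent uniformly over $p$, whereas the coordinatewise sign test is.

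## 5 Conclusions

Rotation invariance has a cost when heavy tails act on individual coordinates. In our model this cost is much smaller than the loss suffered by the radial kernel tests of Theorem 4, and it disappears, up to logarithms, once $n\ge p$.

We have not determined the exact powers of $\log p$. Sparse shifts and dependent coordinates are not covered, and Theorem 4(b) does not address permutation cut-offs. Our test splits the sample to simplify its analysis, and its finite-sample efficiency remains to be studied.

## Appendix: Proofs of mathematical results

The difference of two independent copies of $W$ has the same form as $W$, with $A$ replaced by a sum of two copies. This sum again satisfies (C2) and (C3). Whenever we work with such differences, $A$, $f$, $Q$ and $\kappa$ refer to their law. We write $|D|$ for the vector of absolute values of the coordinates of $D$.

### Proof of Theorem 4

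**(a)** Let $D=X_1-Y_1$. Given $|D|$, the signs of its coordinates are independent. With $x=|D_k|$,
$$E[D_k\mid |D|]=x\,\frac{f(x-\mu_k)-f(x+\mu_k)}{f(x-\mu_k)+f(x+\mu_k)}.$$
If $x\le2|\mu_k|$, this is at most $2|\mu_k|$ in absolute value. Otherwise, Lemma 1(c) bounds the fraction by $\frac12|\log f(x-\mu_k)-\log f(x+\mu_k)|\le C|\mu_k|/x$. Thus
$$\big|E[D_k\mid|D|]\big|\le C|\mu_k|. \tag{1}$$
Since $\|D\|$ is a function of $|D|$,
$$\|\delta_p\|\le C\|\mu\|\,E|w(\|D\|)|\le C\|\mu\|\,(E\|h_{11}\|^2)^{1/2}(E\|D\|^{-2})^{1/2}.$$
Lemma 2 with $\Pi=0$ completes the proof.

**(b)** We first verify the moment condition for the spatial sign. The cosines of the angles of a triangle sum to at least one. In the triangle with vertices $X_1,Y_1,\mu_1$, the cosine at $\mu_1$ has mean zero by symmetry. Taking expectations gives
$$E\|E[h_{11}|X_1]\|+E\|E[h_{11}|Y_1]\|\ge1.$$
By (a), $\delta_p\to0$. Hence $\operatorname{tr}\Sigma_p\ge c$ eventually, as required.

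In general, rescale $h$ so that $\operatorname{tr}\Sigma_p=1$, and put $H=Eh_{11}h_{11}^\top$. By Lemma 1(c) and the boundedness of $\|\mu\|_\infty$, swapping two coordinates changes the density of $D$ by a bounded factor. The diagonal entries of $H$ are therefore comparable, and each is at most $C/p$. For $k\ne l$, (1) and Lemma 2 give
$$|H_{kl}|\le C|\mu_k\mu_l|\,Ew(\|D\|)^2\le C|\mu_k\mu_l|\,p^{-2/\nu}.$$
It follows that $\|H\|_F\le Cq^{-1/2}$. By (a), $0\le ET_{n,p}\le n\|\delta_p\|^2=o(q^{-1/2})$.

In the variance of $T_{n,p}$, there are $O(n^7)$ pairs of summands sharing exactly one observation. Each has covariance at most $\|\delta_p\|^2\|H\|_F$. There are $O(n^6)$ pairs sharing more, each with covariance at most $\|H\|_F^2$. So $\operatorname{Var}T_{n,p}\le C/q$.

The trace of either estimator $\hat\Sigma$ is the same V-statistic of bounded degree, and its summands have bounded second moments. Its bias and variance are $O(1/n)$, so $\operatorname{tr}\hat\Sigma\to1$ in probability. Since $\hat\Sigma$ has rank at most $q$, we have $\|\hat\Sigma\|_F\ge\frac12q^{-1/2}$ with probability tending to one.

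Given the data, let $\zeta$ be $\sum_r\hat\lambda_r(g_r^2-1)$ divided by its standard deviation $\sqrt2\|\hat\Sigma\|_F$. Its characteristic function $\varphi$ satisfies $|\varphi(t)|\le(1+2t^2)^{-1/4}$. Integration by parts gives
$$E\zeta_+=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(t)}{t^2}\,dt\ge\frac1\pi\int_0^\infty(1+2t^2)^{-5/4}dt\ge\frac1\pi\int_0^\infty(1+2t^2)^{-3/2}dt=\frac1{\pi\sqrt2}.$$
Also $E\zeta_+\le0.001+P(\zeta>0.001)^{1/2}$. Hence $P(\zeta>0.001)>0.0502>\alpha$.

The cut-off therefore exceeds $cq^{-1/2}$ with probability tending to one. By Cantelli's inequality, $P(T_{n,p}>cq^{-1/2})$ stays bounded away from one. ∎

### Proof of Theorem 5

By translation invariance, take $\mu_2=0$. The $n\times p$ data matrix is $Z=\mathbb W+e\mu^\top$, where $\mathbb W$ has entries $\sqrt{A_{ik}}g_{ik}$ and $e\in\{0,1\}^n$ indicates the first sample. It suffices to bound the total variation distance between the laws of $ZZ^\top$ under $\mu$ and under $0$.

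Changing the signs of columns preserves both $ZZ^\top$ and the law of $\mathbb W$. We may therefore replace $\mu$ by $\Lambda\eta$, where $\Lambda=\operatorname{diag}(\mu)$ and $\eta$ is an independent vector of fair signs. We use the second-moment method (Ingster and Suslina, 2003).

Suppose first that $n>p/100$, so that $r_{n,p}\le10\sqrt p/n$. Given the $A_{ik}$, the chi-square divergence of the mixture law of $Z$ from its null law satisfies
$$\log(1+\chi^2)=\sum_k\log\cosh\Big(\mu_k^2\sum_{i\le n_1}A_{ik}^{-1}\Big)\le\frac12\sum_k\mu_k^4\Big(\sum_{i\le n_1}A_{ik}^{-1}\Big)^2. \tag{2}$$
The right side has mean at most $Cn^2\|\mu\|^4/p\to0$, which proves the claim. From now on, let $n\le p/100$.

*Step 1: extracting a Gaussian component.* Define $\sigma$ by $(2\sigma^2)^{-\gamma}=3\log p$. By (C3), all $A_{ik}$ exceed $2\sigma^2$ except with probability $C/p$. We may thus replace them by $\bar A_{ik}=\max(A_{ik},2\sigma^2)$ and write
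$$\mathbb W=S+\sigma\Gamma.$$
Here $\Gamma$ is an independent standard normal matrix. Given the $A_{ik}$, the entries of $S$ are independent centered normals with variances $\bar A_{ik}-\sigma^2\ge A_{ik}/2$. If $A\ge a_0>0$, take $\sigma^2=a_0/2$ instead. In both cases $\sigma\le C$, and our hypothesis gives $\|\mu\|^2=o(\sigma^2r_{n,p})$.

Almost surely $S$ has rank $n$. Let $\Pi$ project onto its row space, and put $a=S^\top(SS^\top)^{-1}e$. Then
$$Sa=e,\qquad \Pi a=a,\qquad \|a\|^2=e^\top(SS^\top)^{-1}e.$$
The $i$th diagonal entry of $(SS^\top)^{-1}$ is the inverse squared distance from row $i$ to the span of the other rows (see Tao and Vu, 2010). By Lemma 2, its mean is at most $Cp^{-2/\nu}$. The off-diagonal entries have mean zero, by changing the sign of a row. Hence
$$E\|a\|^2\le Cnp^{-2/\nu}. \tag{3}$$

*Step 2: rotating the shift into the row space.* Condition on $S$ and $\eta$. Write $\Lambda\eta=u+u^\perp$ with $u=\Pi\Lambda\eta$, and put $\tilde S=S+eu^\top$. The conditional mean of $Z$ is $M_1=\tilde S+e(u^\perp)^\top$, and
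$$M_1M_1^\top=\tilde S\tilde S^\top+\|u^\perp\|^2ee^\top.$$
For $M_2=\tilde S+tea^\top$, the identity $\tilde Sa=(1+u^\top a)e$ gives
$$M_2M_2^\top=\tilde S\tilde S^\top+\{2t(1+u^\top a)+t^2\|a\|^2\}\,ee^\top.$$
By (3), $E(u^\top a)^2\le\|\mu\|_\infty^2E\|a\|^2\to0$. So $u^\top a\ge-1/2$ with probability tending to one. On this event, some $t\in[0,\|\mu\|^2]$ makes the two Gram matrices equal. Then $M_1=M_2O$ for an orthogonal matrix $O$.

Since $\Gamma$ is orthogonally invariant, the Gram matrices of $M_1+\sigma\Gamma$ and $M_2+\sigma\Gamma$ have the same law. The total variation distance between $M_2+\sigma\Gamma$ and $\tilde S+\sigma\Gamma$ is at most
$$\|M_2-\tilde S\|_F/\sigma\le\sqrt n\,\|\mu\|^2\|a\|/\sigma.$$
By (3), the mean of this bound is at most $Cn\|\mu\|^2/(\sigma p^{1/\nu})\to0$.

*Step 3: the remaining shift.* Condition on $S$ only, and compare $S+eu^\top+\sigma\Gamma$ with $S+\sigma\Gamma$. Put $B=n_1\sigma^{-2}\Lambda\Pi\Lambda$. Since $\Pi$ has rank $n$,
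$$\|B\|_F\le n^{3/2}\sigma^{-2}\|\mu\|_\infty^2\le Cn^{3/2}\|\mu\|^2/(\sigma^2p)\to0.$$
Let $\eta'$ be an independent copy of $\eta$, and let $g$ be standard normal in $\mathbb R^p$. Two applications of $\cosh x\le e^{x^2/2}$ give
$$1+\chi^2=Ee^{\eta^\top B\eta'}\le Ee^{\|B\eta\|^2/2}=Ee^{g^\top B\eta}\le Ee^{\|Bg\|^2/2}=\det(I-B^2)^{-1/2}\to1.$$
Adding the errors from the three steps completes the proof. ∎

### Proof of Theorem 6

**(a)** The $D_j$ are independent, symmetric, and independent of the $v_l$. Both p-values are therefore valid, and the union bound applies.

**(b)** Write $D_j=\mu+\xi_j$. The $\xi_j$ and $v_l$ are i.i.d. Let $\Phi$ be the standard normal distribution function and $\Psi=2\Phi-1$. Define
$$\beta(v)=E\operatorname{sgn}(v^\top D_1)=E\,\Psi\big(v^\top\mu/\sqrt{Q(v)}\big).$$
By Chebyshev's inequality, a sign-change p-value tends to zero when the statistic, divided by its sign-change standard deviation, tends to $+\infty$.

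Put $\theta=\min(1,m^2L^{-2/\nu})$. Passing to subsequences, we may assume that $\theta N\sqrt{N\wedge p}$ either diverges or is bounded.

*Case 1: $\theta N\sqrt{N\wedge p}\to\infty$.* Condition on the $v_l$. Let $h_j$ be the vector with entries $\operatorname{sgn}(v_l^\top D_j)$. Let $\boldsymbol\beta=Eh_1$, with entries $\beta_l=\beta(v_l)$, and let $H=Eh_1h_1^\top$. Then
$$EV=N(N-1)\|\boldsymbol\beta\|^2,\qquad\operatorname{Var}V\le2N^2\|H\|_F^2+4N^3\|\boldsymbol\beta\|^2\|H\|_F.$$
The sign-change variance $2\sum_{j\ne k}(h_j^\top h_k)^2$ has mean at most $2N^2\|H\|_F^2$. It therefore suffices to show that
$$N\|\boldsymbol\beta\|^2/\|H\|_F\to\infty\quad\text{in probability}. \tag{4}$$

By (C4), $\|\mu\|_\nu^\nu\ge\|\mu\|^2/\|\mu\|_\infty^{2-\nu}\ge cpm^\nu$. By Lemma 1, with probability at least $c$ we have both $|v_l^\top\mu|\ge\|\mu\|_\nu$ and $\|v_l\|_\nu\le Cb$. For such a $v_l$, Lemma 1(a) gives $P(Q(v_l)\le C'b^2)\ge1/2$, and so $\beta_l^2\ge c\theta$. Thus $\|\boldsymbol\beta\|^2\ge cN\theta$ with probability tending to one.

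Let $H^0$ have entries $\kappa(v_l,v_{l'})$. Lemma 3 gives $E\|H^0\|_F^2\le N+N^2/p$. For fixed $v_l$, the difference $\operatorname{sgn}(v_l^\top D_1)-\operatorname{sgn}(v_l^\top\xi_1)$ has constant sign and mean $\beta_l$. Hence $|H_{ll'}-H^0_{ll'}|\le|\beta_l|+|\beta_{l'}|$, and
$$\|H\|_F\le O_P\big(\sqrt{N+N^2/p}\,\big)+2\sqrt N\|\boldsymbol\beta\|.$$
Both terms are $o_P(N\|\boldsymbol\beta\|^2)$ in the present case. This proves (4).

*Case 2: $\theta N\sqrt{N\wedge p}$ is bounded.* Now $\|\mu\|^2\le CL^{2/\nu}p/(n\sqrt{n\wedge p})$. The hypothesis of the theorem then forces $p^{1/\nu}=o(p/\sqrt{n\wedge p})$. Consequently $\nu>1$, eventually $n<p$, and
$$Nm^2\le CL^{2/\nu},\qquad N\|\mu\|^2/(bL^{1/\nu})\to\infty. \tag{5}$$
Put $\rho=E\beta(D_1)$. We have $EU=\binom N2\rho$ and $\operatorname{Var}U\le N^2+N^3E\beta(D_1)^2$. The sign-change variance of $U$ is at most $N^2$. So it suffices to prove
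$$N\rho\to\infty,\qquad E\beta(D_1)^2=o(N\rho^2). \tag{6}$$

If $m$ is bounded away from zero, Lemma 1 gives $D_1^\top D_2=pm^2+O_P(mp^{1/\nu}+b)$. Then $\rho\to1$ and (6) holds. We may therefore assume that $m\to0$ and, after changing signs of coordinates, that all $\mu_k\ge0$.

Write $v=D_1$. The density of $v_k$ is
$$\min\{f(x-\mu_k),f(x+\mu_k)\}+\{f(x-\mu_k)-f(x+\mu_k)\}_+.$$
The first term is even, and the second vanishes for $x<0$. Mark coordinate $k$ when it is drawn from the second term. Given the marks and $|v|$, we have $v^\top\mu=J+G$. Here $J\ge0$ is the sum over marked coordinates, and $G$ is symmetric with variance at most $\|\mu\|_\infty^2\|v\|^2$.

The variable $Q=Q(v)$ is formed with the independent scales of $\xi_2$, and it depends on $v$ only through $|v|$. Averaging over the sign of $G$ gives
$$\rho=E\Big[\Phi\Big(\frac{G+J}{\sqrt Q}\Big)-\Phi\Big(\frac{G-J}{\sqrt Q}\Big)\Big]. \tag{7}$$
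The integrand is nonnegative. It is at least $c\min(1,J/\sqrt Q)$ when $G^2\le Q$. By Lemma 1, $E[G^2/Q]\le Cm^2\to0$ and $Q=O_P(b^2)$.

Next, $J\ge\sum_k\mu_kI_k$, where $I_k$ indicates that coordinate $k$ is marked and lies in $[1,2]$. The $I_k$ are independent, with means between $c\mu_k$ and $C\mu_k$ by Lemma 1(c). The sum has mean at least $c\|\mu\|^2$ and variance at most $Cm\|\mu\|^2$. This variance is $o(\|\mu\|^4)$, because $p\|\mu\|^2\ge N\|\mu\|^2\to\infty$. Hence $J\ge c\|\mu\|^2$ with probability tending to one, and
$$\rho\ge c\min(1,\|\mu\|^2/b). \tag{8}$$

Finally, the calculation leading to (7) shows that $\bar\beta=E[\beta(v)\mid|v|]$ lies in $[0,1]$. Thus $E\bar\beta^2\le\rho$. Given $|v|$, the quantity $\beta(v)$ is a function of $v^\top\mu$ with Lipschitz constant at most $C/\|v\|$, by Lemma 1(a). Its conditional variance is therefore at most $Cm^2$, and
$$E\beta(D_1)^2\le\rho+Cm^2.$$
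By (5) and (8), $N\rho\to\infty$ and $Nm^2=o(N^2\rho^2)$. This proves (6). ∎

### Proof of Theorem 7

**(a)** For $\nu>1$,
$$\|\mu\|^2/(L^{2/\nu}r_{n,p})\ge nm^2p^{1-1/\nu}L^{-2/\nu}\ge cn$$
for every $p$. Apply Theorem 6 along an arbitrary sequence of dimensions.

**(b)** Let $G^0=\mathbb W\mathbb W^\top$ and $G^1=ZZ^\top$, with $Z$ as in the proof of Theorem 5. We show that their laws merge in total variation.

Put $d=n(n+1)/2$. Choose $d$ disjoint blocks of $\lfloor p/d\rfloor$ columns, indexed by pairs $i\le j$. In block $(i,j)$, let $k(i,j)$ maximize $A_{ik}A_{jk}$, and let $B_{ij}$ be the square root of the maximum.

By (C2), $p^{2/\nu}/B_{jj}=O_P(1)$ and $\max_{i,k}A_{ik}=O_P(p^{2/\nu})$. For independent copies $A,A'$,
$$t^{\nu/2}P(AA'>t)\ge c_1E[A^{\nu/2};A\le t]\to\infty\quad\text{as }t\to\infty.$$
Therefore
$$B_{ij}/p^{1/\nu}\to\infty\quad\text{in probability, for all }i\le j. \tag{9}$$

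Let $x_{ij}=g_{j,k(i,j)}$. Condition on all the $A_{ik}$ and on all the other $g_{ik}$. Then $x=(x_{ij})$ is standard normal in $\mathbb R^d$. For $t=0,1$, the array $(G^t_{ij}/B_{ij})_{i\le j}$ equals $F^t(x)$, where $F^t$ is a polynomial map of degree at most two.

For $i<j$, the entry $G^0_{ij}$ is affine in $x$. The coefficient of $x_{ij}$ is $B_{ij}\omega_{ij}$, where $\omega_{ij}=g_{i,k(i,j)}$ is standard normal. Every other nonzero linear coefficient is the product of some $\sqrt{A_{lk}}$ and an entry of $\mathbb W$ whose row played no part in selecting column $k$. Such a coefficient is $O_P(p^{1/\nu})$.

The diagonal entry $G^0_{jj}/B_{jj}$ is a constant plus $x_{jj}^2+\sum_{i<j}c_{ij}x_{ij}^2$, where $c_{ij}=A_{j,k(i,j)}/B_{jj}=O_P(1)$.

Moreover,
$$G^1-G^0=e(\mathbb W\mu)^\top+(\mathbb W\mu)e^\top+pm^2ee^\top.$$
This is affine in $x$. All its coefficients, including the constant term, are $O_P(p^{1/\nu})$, by Lemma 1(a) and because $\nu\le1$.

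By (9), the coefficients of both $F^0-F^0(0)$ and $F^1-F^0(0)$ thus differ by $o_P(1)$ from those of the map
$$F_{ij}(x)=\omega_{ij}x_{ij}\quad(i<j),\qquad F_{jj}(x)=x_{jj}^2+\sum_{i<j}c_{ij}x_{ij}^2.$$
Its Jacobian determinant is $\prod_{i<j}\omega_{ij}\prod_j2x_{jj}$, which is nonzero almost everywhere.

At a polynomial map with this property, the law of $F(x)$ is continuous in total variation as a function of the coefficients (see Alexandrova, Bogachev and Pilipenko, 1999). To see this, cover all but a small amount of Gaussian mass by finitely many disjoint closed cubes, on each of which $F$ and all nearby maps are diffeomorphisms. On each cube the image densities converge almost everywhere, and Scheffé's lemma applies.

With arbitrarily high probability, $(\omega,c)$ lies in a fixed compact set on which no $\omega_{ij}$ vanishes. The continuity is uniform at the points of such a set. Hence the conditional total variation distance between $G^0$ and $G^1$ tends to zero in probability. Taking expectations completes the proof. ∎

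### Proof of Proposition 8

The lower bound follows from (2), which holds for all $n$ and $p$. For the upper bound, it suffices to verify (4) with the coordinate axes as directions. Independence of the coordinates gives $\|H\|_F\le\sqrt p+\|\boldsymbol\beta\|^2$. Also $|\beta_k|\ge c\min(1,|\mu_k|)$, so (C4) gives $\|\boldsymbol\beta\|^2\ge c\min(\|\mu\|^2,p)$. These two bounds imply (4). ∎

## Supplementary Material

### S1 Proofs of the lemmas of Section 2

**Proof of Lemma 1.** Since $\nu<2$, condition (C2) gives
$$E\min(1,tA)=\int_0^1P(tA>u)\,du\le Ct^{\nu/2}. \tag{S1}$$

(a) Both tail probabilities are at most $E\min(1,Q(v)/t^2)$, the second by Chebyshev's inequality given the $A_k$. Subadditivity and (S1) give the stated bound.

By (C2), $P(\max_kv_k^2A_k>\|v\|_\nu^2)\ge1-e^{-c_1}$. Conditional normality then gives the lower bound. By convexity, $\|v\|^2/Q(v)\le\sum_kv_k^2A_k^{-1}/\|v\|^2$, whose mean is $EA^{-1}<\infty$.

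(b) Let $t\ge1$, and truncate the $\nu$th power of each absolute coordinate at $tp$. By (a) and Markov's inequality,
$$P(\|W\|_\nu^\nu>tpL)\le\frac Ct+\frac{C\{1+\log(tp)\}}{tL}\le\frac{C\log(et)}t.$$

(c) Let $\phi$ be the standard normal density. Then $f(x)=E[A^{-1/2}\phi(x/\sqrt A)]$, which gives the smoothness and monotonicity, and $|f'|\le CEA^{-1}$. This proves the bound for $|x|\le1$.

For $|x|\ge1$ and a large constant $C'$, (C2) gives
$$f(x)\ge c|x|^{-1}P(x^2<A\le C'x^2)\ge c|x|^{-1-\nu}.$$
Since $|u|^3\phi(u)\le C\min(1,u^{-2})$, (S1) gives $|f'(x)|\le Cx^{-2}E\min(1,A/x^2)\le C|x|^{-2-\nu}$. ∎

**Proof of Lemma 2.** At most $p/10$ diagonal entries of $\Pi$ exceed $1/10$, and $\Pi=0$ if $p<100$. Among the other indices, choose five disjoint blocks of a common size $q\ge p/10$. In each block select an index maximizing $A_k$, and let $a$ be the smallest of the five maxima.

The principal submatrix of $\Pi$ on these five indices has trace at most $1/2$. Hence $\|(I-\Pi)y\|^2\ge\|y\|^2/2$ for every $y$ supported on them.

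Given the $A_k$, write $\xi=y+\xi'$, where $y$ has independent $N(0,a/2)$ entries on the five indices and zeros elsewhere, and $\xi'$ is independent of $y$. By Anderson's (1955) inequality, translating a symmetric convex set does not increase its centered Gaussian measure. So $\|(I-\Pi)(z+\xi)\|^2$ is stochastically at least $(a/4)\chi_5^2$.

Now $E(\chi_5^2)^{-2}<\infty$, and
$$Ea^{-2}\le5E\Big(\max_{k\le q}A_k\Big)^{-2}\le5P(A<1)^{q-1}EA^{-2}+10\int_1^\infty e^{-c_1qt^{-\nu/2}}t^{-3}dt\le Cq^{-4/\nu}.\qquad∎$$

**Proof of Lemma 3.** Let $\mathcal K$ be the integral operator with kernel $\operatorname{sgn}(x^\top y)$ on $L^2$ of the law of $W$. It is self-adjoint with Hilbert–Schmidt norm one, and $\mathcal K^2$ has kernel $\kappa$. Therefore
$$E\kappa(W_1,W_2)^2=\operatorname{tr}\mathcal K^4\le\|\mathcal K\|_{\rm op}^2.$$

Write $x_k=\eta_ka_k$ and $y_k=\eta'_ka'_k$, with signs $\eta_k,\eta_k'$ and absolute values $a_k,a_k'$. For $S\subseteq\{1,\dots,p\}$, let $\hat\psi_{a,a'}(S)$ be the Fourier–Walsh coefficient of the function $\psi(\eta)=\operatorname{sgn}(\sum_k\eta_ka_ka'_k)$. Then
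$$\operatorname{sgn}(x^\top y)=\sum_S\hat\psi_{a,a'}(S)\prod_{k\in S}\eta_k\eta'_k.$$
Thus $\mathcal K$ is block diagonal, and block $S$ has kernel $\hat\psi_{a,a'}(S)$. The block $S=\emptyset$ vanishes because $\psi$ is odd.

Since $\psi$ is increasing in each coordinate, $|\hat\psi(S)|\le\hat\psi(\{k\})$ for $k\in S$. Indeed, these two coefficients are a signed and an unsigned average of the same nonnegative discrete derivative (see O'Donnell, 2014). By exchangeability and Parseval's identity, the squared norm of block $S$ is at most
$$E\hat\psi(\{k\})^2=\frac1p\sum_lE\hat\psi(\{l\})^2\le\frac1p.\qquad∎$$

## References

Alexandrova, D. E., Bogachev, V. I. and Pilipenko, A. Yu. (1999). On the convergence of induced measures in variation. *Sb. Math.* 190.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37.

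Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. *Proc. FOCS*.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bordenave, C., Caputo, P. and Chafaï, D. (2011). Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.* 307.

Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. *Ann. Statist.* 45.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

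Feng, L. and Wang, H. (2026). High-dimensional two-sample test for elliptical symmetry distribution. arXiv:2605.03265.

Feng, L., Zou, C. and Wang, Z. (2016). Multivariate-sign-based high-dimensional tests for the two-sample location problem. *J. Amer. Statist. Assoc.* 111.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Karmakar, R., Chowdhury, J., Dutta, S. and Genton, M. G. (2025). Uniform-over-dimension location tests for multivariate and high-dimensional data. arXiv:2512.09659.

Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv preprint.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proc. ICML*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). *Ann. Probab.* 38.

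Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. *J. Amer. Statist. Assoc.* 110.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109.

Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. *Bernoulli* 27.
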